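# Complex Matrix Decomposition Beyond Two Forms: The Optimal Order of the Mean Deviation

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how closely the rank-one decomposition theorem of Huang and Zhang [6] can be approached when more than two Hermitian matrices are prescribed. A positive semidefinite matrix of rank $r\ge2$ is split into $r$ rank-one terms, and the inner products of the terms with $m$ Hermitian matrices are compared with their averages. The matrices are scaled so that no deviation can exceed one. For $m\le 2$ all deviations can be made zero. For every $m\ge3$ we show that the smallest attainable root-mean-square deviation is, in the worst case, of order exactly $\sqrt{\min\{m,r\}}/r$. The same order holds for every fixed $\ell_p$ mean with $1\le p<\infty$, and for the largest deviation up to a factor $O(\log(mr))$. A random decomposition gives only the order $1/\sqrt r$ in the worst case.

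**Keywords:** matrix rank-one decomposition, Hermitian forms, discrepancy, semidefinite programming.

**MSC subject classification:** 90C22, 15A60, 60B20.

## 1 Introduction

The subject of this paper is the extent to which a rank-one decomposition can equalize many Hermitian forms at once. Sturm and Zhang [9] proved that a real positive semidefinite matrix of rank $r$ is a sum of $r$ rank-one matrices, all having the same inner product with a given symmetric matrix. Huang and Zhang [6] proved that two matrices can be prescribed in the complex case. With three matrices exact equality can fail, and we ask how large the failure must be.

The closest earlier results concern three matrices. Ai, Huang and Zhang [1] showed that a third form can be equalized on all but two of the terms; see also Damm and Faßbender [5, Proposition 13]. These results do not make the two exceptional deviations small. In the scaling of Section 2, they give a mean absolute deviation $O(1/r)$, but a root-mean-square deviation of only $O(1/\sqrt r)$. A random decomposition achieves $O(1/\sqrt r)$ for any number of matrices. Barvinok and Rudelson [4] treat many real forms exactly, but they obtain a single vector and need a spectral condition on the span of the matrices.

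We show that the correct worst-case order for $3\le m\le r$ matrices is $\sqrt m/r$, in root mean square and in every fixed $\ell_p$ mean with $p<\infty$. Thus for fixed $m$ the random bound can be improved quadratically and no further. For $m\ge\max\{r,3\}$ it is already of the right order. For the largest deviation, our upper and lower bounds differ by a logarithmic factor.

The paper is organized as follows. Section 2 states the main theorem and constructs the examples for the lower bound. Section 3 introduces a random perturbation of an orthonormal basis, and Section 4 uses it to prove the upper bound. Section 5 gives a consequence for complex semidefinite programming (SDP).

**Notation.** We write $\mathcal H^n$ for the $n\times n$ Hermitian matrices, $M^{\rm H}$ for the conjugate transpose, $M\bullet N=\mathrm{Re}\,\mathrm{tr}\,M^{\rm H}N$, and $[M,N]=MN-NM$. The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. For a random variable $\varphi$, let $\|\varphi\|_{(p)}=(\mathbf E|\varphi|^p)^{1/p}$. The symbol $\mathrm{avg}$ denotes an arithmetic mean. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

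## 2 The deviation of a rank-one decomposition

Let $Z\in\mathcal H^n$ be positive semidefinite of rank $r$, and write $Z=VV^{\rm H}$ with $V\in\mathbf C^{n\times r}$. The decompositions $Z=\sum_{j=1}^r z_jz_j^{\rm H}$ are exactly those with $z_j=Vu_j$ for an orthonormal basis $u_1,\dots,u_r$ of $\mathbf C^r$. For $A\in\mathcal H^n$,

$$z_j^{\rm H}Az_j-\frac{A\bullet Z}{r}=u_j^{\rm H}\tilde Au_j,\qquad \tilde A=V^{\rm H}AV-\frac{A\bullet Z}{r}I. \tag{1}$$

Hence $\sigma(A,Z):=\|\tilde A\|$ is the largest deviation that a term of such a decomposition can have. For $1\le p\le\infty$ define

$$\Delta_p(m,r)=\sup\ \min_{Z=\sum_{j=1}^r z_jz_j^{\rm H}}\left(\frac1{mr}\sum_{i=1}^m\sum_{j=1}^r\Big|z_j^{\rm H}A_iz_j-\frac{A_i\bullet Z}{r}\Big|^p\right)^{1/p}.$$

The supremum is over all $n$, all $Z\succeq0$ of rank $r$, and all $A_1,\dots,A_m\in\mathcal H^n$ with $\sigma(A_i,Z)\le1$. For $p=\infty$ the mean is replaced by the maximum. By (1), it is enough to consider $Z=I_r$ and traceless matrices with $\|A_i\|\le1$.

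Theorem 2.1 of [6] says that $\Delta_p(m,r)=0$ for $m\le2$. Our main result covers the remaining values of $m$.

**Theorem 2.1** *Suppose that $m\ge3$ and $r\ge2$, and let $\kappa=\min\{m,r\}$. Then for $1\le p<\infty$,*

$$c\,\frac{\sqrt\kappa}{r}\le\Delta_p(m,r)\le C\,\frac{\sqrt{p\kappa}+p}{r},$$

*and*

$$c\,\frac{\sqrt\kappa}{r}\le\Delta_\infty(m,r)\le C\,\frac{\sqrt{\kappa\log(mr)}+\log(mr)}{r}.$$

The upper bounds are proved in Section 4. The lower bounds come from forms that are never all small at the same point, which we obtain by a standard net argument.

**Lemma 2.2** *For every $s\ge2$ there are traceless $B_1,\dots,B_{3s}\in\mathcal H^s$ with $\|B_i\|\le1$ such that*

$$\sum_{i=1}^{3s}|x^{\rm H}B_ix|\ge c\sqrt s\,|x|^2\quad\text{for all }x\in\mathbf C^s.$$

**Proof.** Let $G_1,\dots,G_{3s}$ be independent standard Gaussian elements of the Euclidean space of traceless matrices in $\mathcal H^s$. For a unit vector $x$, the numbers $x^{\rm H}G_ix$ are independent centered normal variables of variance $1-1/s$.

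Take $\frac14$-nets of the unit spheres of $\mathbf R^{3s}$ and $\mathbf C^s$, with at most $9^{3s}$ and $9^{2s}$ points. The maximum of $|\sum_iy_i\,x^{\rm H}G_ix|$ over the spheres is at most three times its maximum over the nets. So, except with probability $2\cdot9^{5s}e^{-25s/2}<\frac12$,

$$\Big\|\sum_iy_iG_i\Big\|\le15\sqrt s\,|y|\quad\text{for all }y\in\mathbf R^{3s}. \tag{2}$$

Taking sign vectors $y$ in (2) shows that $\varphi(x)=\sum_i|x^{\rm H}G_ix|$ is $52s$-Lipschitz on the unit sphere.

Let $\delta=10^{-8}$. Each $x^{\rm H}G_ix$ has density at most one, so for a fixed unit vector $x$,

$$\mathrm{Prob}\{\varphi(x)\le53\delta s\}\le\frac{(106\,\delta s)^{3s}}{(3s)!}\le(100\delta)^{3s}.$$

The unit sphere has a $\delta$-net with at most $(3/\delta)^{2s}$ points. Thus $\varphi>53\delta s$ on this net except with probability $(9\cdot10^6\delta)^s<\frac12$. When this event and (2) both occur, $\varphi\ge\delta s$ on the whole sphere. Put $B_i=G_i/(15\sqrt s)$. $\square$

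The resulting bound holds even for decompositions with more than $r$ terms.

**Theorem 2.3** *Suppose that $m\ge3$ and $r\ge2$. There are traceless $A_1,\dots,A_m\in\mathcal H^r$ with $\|A_i\|\le1$ such that every decomposition $I_r=\sum_{j=1}^Nz_jz_j^{\rm H}$, of any length $N$, satisfies*

$$\frac1{mN}\sum_{i=1}^m\sum_{j=1}^N|z_j^{\rm H}A_iz_j|\ge c\,\frac{\sqrt{\min\{m,r\}}}{N}.$$

**Proof.** Suppose first that $m\ge6$, and let $s=\min\{\lfloor m/3\rfloor,r\}\ge\min\{m,r\}/4$. List each of the matrices $B_i\oplus0_{r-s}$ from Lemma 2.2 exactly $\lfloor m/(3s)\rfloor$ times, and complete the list with zero matrices. Let $x_j$ consist of the first $s$ coordinates of $z_j$. Then $\sum_j|x_j|^2=s$, so

$$\sum_{i,j}|z_j^{\rm H}A_iz_j|\ge\frac m{6s}\,c\sqrt s\sum_j|x_j|^2=\frac c6\,m\sqrt s .$$

For $3\le m\le5$, take $s=2$ and use the three Pauli matrices instead. They satisfy $\sum_i(x^{\rm H}B_ix)^2=|x|^4$, so the double sum is at least $2$. $\square$

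Since $\Delta_p$ is nondecreasing in $p$, the lower bounds in Theorem 2.1 follow.

## 3 A random perturbation of an orthonormal basis

In this section and the next we fix $r\ge2$, $1\le m\le r$, and traceless $A_1,\dots,A_m\in\mathcal H^r$ with $\|A_i\|\le1$. We also fix an integer $q\ge1$, and put

$$A_0=I,\qquad \mu=m+q,\qquad \eta=1/1000.$$

We shall move two orthonormal bases together. A reference basis $G$ receives isotropic noise, which preserves Haar measure. The basis of interest $U$ receives nearly the same noise, damped in the directions that would change the values of the forms. The positive curvature of the unitary group keeps $U$ close to $G$, so the bias caused by the damping can be estimated under Haar measure. Restricting the directions of a random walk is an idea from discrepancy theory (Bansal [3], Lovett and Meka [7]). Contraction of coupled Brownian motions under positive Ricci curvature is classical (see [10]). We carry out the required computations directly.

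For a unit vector $g$, define

$$T(g)=\frac{\eta r}{m}\sum_{i=1}^mA_igg^{\rm H}A_i,\qquad R=(I+T)^{-1},\qquad\Pi=I-R,\qquad Q=I-R^2=2\Pi-\Pi^2 .$$

Then

$$0\preceq\Pi\preceq Q\preceq I,\qquad Q\preceq2T,\qquad\operatorname{rank}Q\le m,\qquad|RA_ig|^2\le\frac m{4\eta r}\quad(1\le i\le m). \tag{3}$$

The last inequality follows from $RTR\preceq I/4$.

Let $G=[g_1,\dots,g_r]$ be unitary. Write $P_l=g_lg_l^{\rm H}$, and write $R_l,\Pi_l,Q_l$ for the above matrices at $g_l$. Put

$$\hat\Pi=\mathrm{avg}_l\,\Pi_l,\qquad\hat Q=\mathrm{avg}_l\,Q_l,\qquad h(x)=r\,x^{\rm H}\hat Qx=\sum_l|Q_l^{1/2}x|^2 .$$

Since $\sum_lP_l=I$, we have $\hat Q\preceq\frac{2\eta}m\sum_{i=1}^mA_i^2\preceq2\eta I$. Consequently, for all vectors $u$ and $g$,

$$h(u)\le2h(g)+4\eta r|u-g|^2 . \tag{4}$$

On the real Euclidean space of skew-Hermitian $r\times r$ matrices, consider the self-adjoint operators

$$\mathcal TX=\sum_l(\Pi_lXP_l+P_lX\Pi_l),\qquad\mathcal KX=\hat QX+X\hat Q-2\hat\Pi X\hat\Pi .$$

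We have $X\bullet\mathcal TX=2\sum_l(Xg_l)^{\rm H}\Pi_l(Xg_l)$, so $0\preceq\mathcal T\preceq2$. Also $0\le\mathrm{tr}(X^{\rm H}\hat\Pi X\hat\Pi)\le\mathrm{tr}(X^{\rm H}\hat QX)$, so

$$0\le X\bullet\mathcal KX\le2\|\hat Q^{1/2}X\|_F^2\le\|X\|_F^2 . \tag{5}$$

Let $X$ and $X'$ be independent and uniform on the sphere of radius $r$ in this $r^2$-dimensional space. They have mean zero and identity covariance. Denote expectation over them, with $G$ fixed, by $\mathbf E_X$. For every complex matrix $M$,

$$\mathbf E_X\,XMX^{\rm H}=\mathbf E_X\,X^{\rm H}MX=(\mathrm{tr}\,M)I . \tag{6}$$

Our perturbation is

$$Y=X-\mathcal TX+\mathcal K^{1/2}X' .$$

The second term provides the damping. The third restores, on average, the variance that the damping removes.

**Lemma 3.1** *The following hold for every unitary $G$.*

*(a) For every matrix $M$, we have $\mathbf E_X(M\bullet Y)^2\le2\|M\|_F^2$ and $\mathbf E_X(M\bullet(Y-X))^2\le5\|M\|_F^2$.*

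*(b) For every unit vector $u$, we have $\mathbf E_X|(Y-X)u|^2\le3m+3h(u)$. Moreover, $\mathbf E_X\|Y-X\|_F^2\le6mr$.*

*(c) For $0\le i\le m$, we have $\mathbf E_X\,YA_iY^{\rm H}=(\mathrm{tr}A_i)I+\Omega_i$, where*

$$\Omega_i=-\sum_la_{il}Q_l-\sum_lb_{il}P_l+\sum_{l,k}\big(c_{ilk}\Pi_lP_k+\bar c_{ilk}P_k\Pi_l\big),$$

$$a_{il}=g_l^{\rm H}A_ig_l-\frac{\mathrm{tr}A_i}r,\qquad b_{il}=\mathrm{tr}\,A_i(Q_l-\hat Q),\qquad c_{ilk}=g_l^{\rm H}A_i\Pi_kg_l-\frac{\mathrm{tr}\,A_i\hat\Pi}r .$$

**Proof.** The covariances of $Y$ and $Y-X$ are $(1-\mathcal T)^2+\mathcal K$ and $\mathcal T^2+\mathcal K$. This gives (a).

Since $\mathcal T^2\preceq2\mathcal T$, identity (6) gives

$$\begin{aligned}\mathbf E_X|(Y-X)u|^2&\le\mathbf E_X\,\mathrm{Re}\ u^{\rm H}X^{\rm H}(2\mathcal TX+\mathcal KX)u\\&=u^{\rm H}\Big(2\sum_l(\mathrm{tr}\,\Pi_l)P_l+2r\hat\Pi+(\mathrm{tr}\,\hat Q)I+r\hat Q-2(\mathrm{tr}\,\hat\Pi)\hat\Pi\Big)u\\&\le3m+3h(u).\end{aligned}$$

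Summing over an orthonormal basis completes (b).

For (c), let $A=A_i$. Expanding with (6), and using $P_lP_k=0$ for $l\ne k$, we obtain

$$\mathbf E_X(X-\mathcal TX)A(X-\mathcal TX)^{\rm H}=(\mathrm{tr}A)I-\sum_l(g_l^{\rm H}Ag_l)Q_l-\sum_l\mathrm{tr}(AQ_l)P_l+\Gamma+\Gamma^{\rm H},$$

where $\Gamma=\sum_{l,k}(g_l^{\rm H}A\Pi_kg_l)\Pi_lP_k$. The independent term $\mathcal K^{1/2}X'$ contributes

$$\mathbf E_X(\mathcal KX')AX'^{\rm H}=(\mathrm{tr}A)\hat Q+\mathrm{tr}(A\hat Q)I-2\,\mathrm{tr}(A\hat\Pi)\hat\Pi .$$

Add the two expressions and use $\sum_{l,k}\Pi_lP_k=r\hat\Pi$. $\square$

Now let $G$ be Haar distributed. Haar measure on the unitary group, with the Frobenius metric, satisfies a logarithmic Sobolev inequality with constant $C/r$ (Meckes and Meckes [8]). By the moment estimate of Aida and Stroock [2], every Lipschitz function $\varphi$ therefore satisfies

$$\|\varphi-\mathbf E\varphi\|_{(p)}\le C\sqrt{p/r}\ \big\|\,|\nabla\varphi|\,\big\|_{(p)},\qquad p\ge2. \tag{7}$$

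Let $x$ be uniform on the unit sphere of a subspace of dimension $r$ or $r-1$, and let $M$ be a fixed matrix with $\|M\|\le1$ and rank at most $k$. Apply (7), in that subspace, first to $|Mx|$ and then to the real and imaginary parts of $x^{\rm H}Mx$. The latter have gradients of length at most $|Mx|+|M^{\rm H}x|$. We get

$$\big\|\,|Mx|\,\big\|_{(p)}\le C\sqrt{\frac{k+p}r},\qquad\|x^{\rm H}Mx-\mathbf E\,x^{\rm H}Mx\|_{(p)}\le C\,\frac{\sqrt{p(k+p)}}r . \tag{8}$$

We shall use (8) conditionally: given one column of $G$, any other column is uniform on the unit sphere of its orthogonal complement.

**Lemma 3.2** *Let $\nu_{ij}=r\,\mathbf E_X([A_i,P_j]\bullet Y)^2$. For $1\le i\le m$ and $1\le j\le r$,*

$$\|h(g_j)\|_{(q)}\le C\mu,\qquad\|\nu_{ij}\|_{(q)}\le C\mu .$$

**Proof.** Let $0\le i\le m$. In the sum $h(A_ig_j)=\sum_l|Q_l^{1/2}A_ig_j|^2$, the term $l=j$ is at most one. By (8), each other term has $L_q$ norm at most $C\mu/r$. Hence $\|h(A_ig_j)\|_{(q)}\le C\mu$. The case $i=0$ is the first claim.

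Now let $i\ge1$ and $N=[A_i,P_j]$. Then $\nu_{ij}=r\|N-\mathcal TN\|_F^2+rN\bullet\mathcal KN$. By (5), the second summand is at most $4h(A_ig_j)+4h(g_j)$, which has just been estimated. For the first summand, direct substitution gives $N-\mathcal TN=M-M^{\rm H}$ with

$$M=R_jA_iP_j+\sum_l\Pi_lP_jA_iP_l .$$

Therefore

$$r\|N-\mathcal TN\|_F^2\le8r|R_jA_ig_j|^2+8\sum_lw_ly_l,\qquad w_l=|g_j^{\rm H}A_ig_l|^2,\quad y_l=r|\Pi_lg_j|^2 .$$

The first term is at most $2m/\eta$ by (3). The term $w_jy_j$ is at most $ra_{ij}^2$, whose $L_q$ norm is at most $Cq$ by (7). Finally, $\sum_lw_l\le1$, so convexity, the Cauchy–Schwarz inequality and (8) give

$$\mathbf E\Big(\sum_{l\ne j}w_ly_l\Big)^q\le\sum_{l\ne j}\mathbf E\,w_ly_l^q\le\sum_{l\ne j}\|w_l\|_{(2)}\|y_l\|_{(2q)}^q\le r\cdot\frac Cr\,(C\mu)^q .\qquad\square$$

The next lemma bounds the bias $\Omega_i$ on an arbitrary second basis, which may depend on $G$.

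**Lemma 3.3** *For $0\le i\le m$ there is a continuous function $\zeta_i(G)\ge0$ with $\|\zeta_i\|_{(2q)}\le C\sqrt{q\mu}$ and the following property. For every unitary $U=[u_1,\dots,u_r]$ there are numbers $\beta_{ij}\ge0$ such that, with $s_j=r|u_j-g_j|^2$,*

$$|\Omega_iu_j|\le\beta_{ij}+3\sqrt{s_j},\qquad\mathrm{avg}_j\,\beta_{ij}^{2q}\le\zeta_i^{2q}.$$

**Proof.** We omit the index $i$ from the coefficients. Write $\Omega_i=-\sum_la_lQ_l+\Xi+\Xi^{\rm H}+M$, where

$$\Xi=\sum_kc_{kk}\Pi_kP_k,\qquad M=-\sum_lb_lP_l+\sum_{l\ne k}\big(c_{lk}\Pi_lP_k+\bar c_{lk}P_k\Pi_l\big).$$

Since $m\le r$, we have $|c_{kk}|\le2$. Thus $|\Xi g_j|\le2$ and $\|\Xi\|\le2\sqrt r$, and

$$|\Xi u_j|\le2+2\sqrt{s_j},\qquad|\Xi^{\rm H}u_j|^2\le4\sum_k|\Pi_ku_j|^2\le4h(u_j).$$

Let $\alpha=(\sum_la_l^2)^{1/2}$. By Cauchy–Schwarz and $h(u_j)\le r$,

$$\Big|\sum_la_lQ_lu_j\Big|\le\alpha\sqrt{h(u_j)}\le\sqrt{h(u_j)}+\sqrt r\,(\alpha-1)_+ .$$

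In view of (4), the first inequality of the lemma holds with

$$\beta_{ij}=|Mu_j|+\sqrt r\,(\alpha-1)_++2+5\sqrt{h(g_j)} .$$

Let $\|B\|_S=(\frac1r\mathrm{tr}(B^{\rm H}B)^q)^{1/(2q)}$ be the normalized Schatten norm. Jensen's inequality gives $\mathrm{avg}_j|Mu_j|^{2q}\le\|M\|_S^{2q}$ for every orthonormal basis. So the second inequality holds with

$$\zeta_i=\|M\|_S+\sqrt r\,(\alpha-1)_++2+5\big(\mathrm{avg}_j\,h(g_j)^q\big)^{1/(2q)} .$$

It remains to estimate $\|\zeta_i\|_{(2q)}$. The last term is covered by Lemma 3.2. For $i=0$ we have $\alpha=0$. For $i\ge1$, the function $\alpha$ is $2$-Lipschitz and $\mathbf E\alpha^2=\|A_i\|_F^2/(r+1)\le1$. By (7), the second term of $\zeta_i$ has $L_{2q}$ norm at most $C\sqrt q$. For the first term, $\|\Pi_l\|\le1$ gives

$$\|M\|_S\le\Big(\frac1r\sum_l|b_l|^{2q}\Big)^{1/(2q)}+2\sum_l\Big(\frac1r\sum_{k\ne l}|c_{lk}|^{2q}\Big)^{1/(2q)} .$$

So it suffices to show that

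$$\|b_l\|_{(2q)}\le C\sqrt{q\mu},\qquad\|c_{lk}\|_{(2q)}\le C\sqrt{q\mu}/r\quad(l\ne k). \tag{9}$$

Since $d\Pi=R\,(dT)\,R$, the gradient of $g\mapsto\mathrm{tr}\,A_i\Pi(g)$ is

$$\frac{2\eta r}m\sum_{k=1}^mA_kRA_iRA_kg .$$

By (3), its length is at most $\sqrt{\eta mr}$. The same computation with $dQ=R\,(dT)R^2+R^2(dT)R$ gives the bound $2\sqrt{\eta mr}$ for $\mathrm{tr}\,A_iQ(g)$. The columns of $G$ are identically distributed. Hence (7) shows that both $b_l$ and $\mathrm{tr}\,A_i(\Pi_k-\hat\Pi)$ have $L_{2q}$ norm at most $C\sqrt{qm}$.

For $l\ne k$, the conditional mean of $g_l^{\rm H}A_i\Pi_kg_l$ given $g_k$ is

$$\frac{\mathrm{tr}\,A_i\Pi_k-g_k^{\rm H}A_i\Pi_kg_k}{r-1}.$$

This is within $4/r$ of $\mathrm{tr}(A_i\Pi_k)/r$. By (8), the fluctuation about the conditional mean has $L_{2q}$ norm at most $C\sqrt{q\mu}/r$. This proves (9). $\square$

## 4 Rank-one decompositions with small deviation

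Let $U$ and $G$ be unitary, and let $D=D(U,G)$ be the square of their geodesic distance in the Frobenius metric. We can write $U=e^LG$ with $L$ skew-Hermitian, $\|L\|\le\pi$ and $\|L\|_F^2=D$. Put $W=e^{L/2}$. With $X$ and $Y$ as in Section 3, define

$$U_t=e^{-t^2\mathrm{tr}L}\,e^{tY}U,\qquad G_t=e^{tW^{\rm H}XW}G .$$

Both matrices are unitary, since $\mathrm{tr}L$ is purely imaginary. Let $x_{ij}=r\,u_j^{\rm H}A_iu_j$ and $s_j=r|u_j-g_j|^2$. Averages over $i$ run over $1\le i\le m$. We follow the three quantities

$$F_1=q^{-q}\,\mathrm{avg}_{i,j}\,x_{ij}^{2q},\qquad F_2=\mathrm{avg}_j\,s_j^q,\qquad F_3=D^q,$$

and set $F_4=0$. The error terms are collected in

$$\Psi(G)=\mu^q+q^{-q}\big(\zeta_0^{2q}+\mathrm{avg}_i\,\zeta_i^{2q}\big)+\mathrm{avg}_{i,j}\,\nu_{ij}^q+\mathrm{avg}_j\,h(g_j)^q .$$

This function does not depend on $U$. By Lemmas 3.2 and 3.3, its Haar mean satisfies

$$\mathbf E\Psi\le(C\mu)^q . \tag{10}$$

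**Lemma 4.1** *There is a number $\Lambda$ with $1\le\Lambda\le C^q$ such that, for $k=1,2,3$ and as $t\downarrow0$,*

$$\mathbf E_XF_k(U_t,G_t)\le F_k+\frac{rt^2}8\big(-F_k+\Lambda(F_{k+1}+\Psi)\big)+O(t^3).$$

*The right-hand side is evaluated at $(U,G)$. For fixed $r$, $m$ and $q$, the remainder is uniform in $U$ and $G$.*

**Proof.** All expansions below are of smooth functions whose arguments range over compact sets, so their remainders are uniform. All terms of first order in $t$ have mean zero. We repeatedly use the convexity inequality

$$q\,a^{q-1}(b-a)\le b^q-a^q,\qquad a,b\ge0. \tag{11}$$

*The case $k=1$.* Fix $i$ and $j$, and write $A=A_i$, $u=u_j$ and $x=x_{ij}$. Then

$$x(t)=x+tr\,[A,uu^{\rm H}]\bullet Y+\frac{t^2r}2\,u^{\rm H}\big(2YAY^{\rm H}-AYY^{\rm H}-YY^{\rm H}A\big)u+O(t^3).$$

By Lemma 3.1(c) and $\mathrm{tr}A=0$, the coefficient of $t^2$ has mean $r(-x+\theta)$, where

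$$\theta=u^{\rm H}\Omega_iu-\mathrm{Re}\,u^{\rm H}A\Omega_0u .$$

Lemma 3.3 gives $|\theta|\le\beta_{ij}+\beta_{0j}+6\sqrt{s_j}$.

Write the second moment of the coefficient of $t$ as $rv$. Since $\|[A,uu^{\rm H}-P_j]\|_F^2\le8|u-g_j|^2$, Lemma 3.1(a) gives $v\le2\nu_{ij}+32s_j$. Using (11), the coefficient of $t^2$ in $\mathbf E_X\,x(t)^{2q}$ is

$$\begin{aligned}2qr\,x^{2q-1}(-x+\theta)+q(2q-1)r\,x^{2q-2}v&\le qr\,x^{2q-2}(-x^2+\theta^2+2qv)\\&\le r\big(-x^{2q}+(\theta^2+2qv)^q\big).\end{aligned}$$

Now $\theta^2+2qv\le C(\beta_{ij}^2+\beta_{0j}^2+q\nu_{ij}+qs_j)$. Averaging and dividing by $q^q$ gives the bound $r(-F_1+C^q(F_2+\Psi))$, which suffices.

*The case $k=2$.* Write $u=u_j$, $g=g_j$, $s=s_j$ and $w=Wg$. Then

$$u(t)-g(t)=u-g+ty+t^2\Big(\tfrac12Y^2u-\tfrac12W^{\rm H}X^2Wg-(\mathrm{tr}L)u\Big)+O(t^3),$$

where

$$y=Yu-W^{\rm H}XWg=X(u-w)+(I-W^{\rm H})Xw+(Y-X)u .$$

The eigenvalues of $W$ have nonnegative real parts. Hence

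$$|u-g|^2=|(W+I)(W-I)g|^2\ge2|(W-I)g|^2=2|u-w|^2 .$$

By (6) and Lemma 3.1(b), the three summands of $y$ have second moments at most $s/2$, $\|I-W\|_F^2\le D/4$, and $3m+3h(u)$, respectively. Use $|a+b+d|^2\le\frac32|a|^2+6|b|^2+6|d|^2$ and (4) to obtain

$$\mathbf E_X|y|^2\le\big(\tfrac34+72\eta\big)s+C\big(D+m+h(g)\big).$$

We have $\mathbf E_XY^2=-rI-\Omega_0$ and $\mathbf E_XX^2=-rI$. So the coefficient of $t^2$ in $s(t)$ has mean

$$r\Big(\mathbf E_X|y|^2-s-\mathrm{Re}\,(u-g)^{\rm H}\Omega_0u-2\,\mathrm{Re}\big((\mathrm{tr}L)(u-g)^{\rm H}u\big)\Big).$$

Since $|u-g|\le2$ and $|\mathrm{tr}L|\le\sqrt{rD}$, the last two terms in the parentheses contribute at most

$$2\beta_{0j}+6\sqrt s+2\sqrt{sD}\le s/20+C(1+\beta_{0j}+D).$$

As $\frac34+72\eta+\frac1{20}<\frac78$, the mean is at most $r\big(-s/8+C(D+m+h(g)+\beta_{0j})\big)$.

The coefficient of $t$ in $s(t)$ is $2r\,\mathrm{Re}\,(u-g)^{\rm H}y$. By Lemma 3.1(a) and the isotropy of $X$, its second moment is at most $24rs$. Therefore the coefficient of $t^2$ in $\mathbf E_X\,s(t)^q$ is at most

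$$qr\,s^{q-1}\Big(-\frac s8+C\big(D+\mu+h(g)+\beta_{0j}\big)\Big)\le\frac r8\Big(-s^q+C^q\big(D+\mu+h(g)+\beta_{0j}\big)^q\Big).$$

Use $\beta_{0j}\le q+\beta_{0j}^2/q$ and average over $j$.

*The case $k=3$.* Let $\xi(\tau)=W^{\rm H}(X+\tau(Y-X))W$. The path

$$\gamma(\tau)=e^{-\tau t^2\mathrm{tr}L}\,e^{\tau L/2}\,e^{t\xi(\tau)}\,e^{\tau L/2}\,G,\qquad0\le\tau\le1,$$

joins $G_t$ to $U_t$. Hence $D(U_t,G_t)\le J(t):=\int_0^1\|\gamma'\|_F^2\,d\tau$. Up to unitary factors on the left and right, $\gamma'$ equals

$$e^{-t\xi/2}\Big(\tfrac12Le^{t\xi}+\tfrac12e^{t\xi}L+\partial_\tau e^{t\xi}\Big)e^{-t\xi/2}-t^2(\mathrm{tr}L)I=L+t\xi'+\frac{t^2}8[\xi,[\xi,L]]-t^2(\mathrm{tr}L)I+O(t^3).$$

Since $W$ commutes with $L$ and $L\bullet[\xi,[\xi,L]]=-\|[\xi,L]\|_F^2$, we obtain

$$J(t)=D+2t\,L\bullet(Y-X)+t^2\Big(\|Y-X\|_F^2-2|\mathrm{tr}L|^2-\frac14\int_0^1\|[X+\tau(Y-X),L]\|_F^2\,d\tau\Big)+O(t^3).$$

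Because $\|L\|\le\pi$, the integrand is at least $\frac12\|[X,L]\|_F^2-4\pi^2\|Y-X\|_F^2$. By (6),

$$\mathbf E_X\|[X,L]\|_F^2=2rD-2|\mathrm{tr}L|^2 .$$

By Lemma 3.1, the coefficient of $t^2$ in $J(t)$ thus has mean at most $-rD/4+Cmr$, and the coefficient of $t$ has second moment at most $20D$. So the coefficient of $t^2$ in $\mathbf E_XJ(t)^q$ is at most

$$qD^{q-1}\big(-rD/4+Cmr+10q\big)\le\frac r4\big(-D^q+(C\mu)^q\big).$$

This proves the last case. $\square$

**Theorem 4.2** *Suppose that $r\ge2$ and $1\le m\le r$, and that $A_1,\dots,A_m\in\mathcal H^r$ are traceless with $\|A_i\|\le1$. For every integer $q\ge1$ there is an orthonormal basis $u_1,\dots,u_r$ such that*

$$\Big(\frac1{mr}\sum_{i,j}|u_j^{\rm H}A_iu_j|^{2q}\Big)^{1/(2q)}\le C\,\frac{\sqrt{q(m+q)}}r .$$

**Proof.** Let $F=F_1+2\Lambda F_2+4\Lambda^2F_3$. Combining the three inequalities of Lemma 4.1 with these weights gives

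$$\mathbf E_XF(U_t,G_t)\le F(U,G)+\frac{rt^2}{16}\big(-F(U,G)+14\Lambda^3\Psi(G)\big)+O(t^3).$$

The function $\Phi(G)=\min_UF(U,G)$ is continuous. Fix $G$ and choose a minimizer $U$. The matrix $W$ is then fixed, so $W^{\rm H}XW$ has the same distribution as $X$. Since $\Phi(G_t)\le F(U_t,G_t)$, it follows that

$$\mathbf E_X\Phi(e^{tX}G)\le\Phi(G)+\frac{rt^2}{16}\big(-\Phi(G)+14\Lambda^3\Psi(G)\big)+O(t^3),$$

uniformly in $G$. Integrate this inequality over Haar measure. By invariance, the left-hand side has integral $\mathbf E\Phi$. Cancel this term, divide by $t^2$, and let $t\downarrow0$. With (10) we get

$$\mathbf E\Phi\le14\Lambda^3\,\mathbf E\Psi\le(C\mu)^q .$$

Hence some pair $(U,G)$ has $F_1\le F\le(C\mu)^q$. The columns of $U$ form the required basis. $\square$

**Proof of Theorem 2.1.** The lower bounds were proved in Section 2. For the upper bounds, reduce to $Z=I_r$ by (1). Let $p<\infty$ and $q=\lceil p/2\rceil$. If $m\le r$, apply Theorem 4.2. If $m>r$, then (7) gives $\|g_j^{\rm H}A_ig_j\|_{(2q)}\le C\sqrt{q/r}$ for a Haar basis, so some basis has $\ell_p$ mean at most $C\sqrt{pr}/r$.

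Finally, take $p=\log(mr)$. The largest absolute value of $mr$ numbers is at most $e$ times their $\ell_p$ mean, which gives the bound on $\Delta_\infty$. $\square$

## 5 Approximate rank-one solutions for complex SDP

Consider the problem

$$\text{(SDP)}\qquad\min\ A_{m+1}\bullet Z\quad\text{s.t.}\quad A_i\bullet Z=b_i,\ i=1,\dots,m,\quad Z\succeq0,$$

where the $A_i$ are arbitrary Hermitian matrices. Theorem 2.1 expresses an optimal solution as an average of rank-one matrices, most of which have residuals bounded independently of the dimension.

**Corollary 5.1** *Suppose that $m\ge2$, and that $Z$ is an optimal solution of (SDP) with rank $r\ge2$ and value $b_{m+1}$. Let $0<\delta<1$ and $\ell=\log((m+1)/\delta)$. Then $Z=\frac1r\sum_{j=1}^ry_jy_j^{\rm H}$, where all but at most $\delta r$ of the vectors $y_j$ satisfy*

$$|y_j^{\rm H}A_iy_j-b_i|\le C\big(\sqrt{m\ell}+\ell\big)\,\sigma(A_i,Z),\qquad i=1,\dots,m+1 .$$

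**Proof.** A matrix with $\sigma(A_i,Z)=0$ has zero deviation in every $r$-term decomposition. Scale the others so that $\sigma(A_i,Z)=1$. Apply Theorem 2.1 to the $m+1$ matrices with $p=\ell$, and put $y_j=\sqrt r\,z_j$. The $\ell_p$ mean of the residuals is at most $C(\sqrt{m\ell}+\ell)$. By Markov's inequality, at most $(m+1)re^{-\ell}=\delta r$ residuals exceed $e$ times this bound in absolute value. $\square$

For comparison, the residual of a complex Gaussian vector with covariance $Z=VV^{\rm H}$ has standard deviation $\|V^{\rm H}A_iV\|_F$. This can be of order $\sqrt r\,\sigma(A_i,Z)$ even when $b_i=0$.

Two questions are not settled here. We do not know whether the logarithms in the bound on $\Delta_\infty(m,r)$ can be removed for $3\le m\le r$. Also, Theorem 4.2 is an existence result, and we do not claim a polynomial-time procedure like the one in [6].
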